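\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Range-based separation of jumps and diffusion at a fixed sampling frequency: minimax rates for L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a L\'evy process with a Brownian component is sampled at a fixed frequency, its returns reveal the Brownian variance and the jump density more slowly than any power of the sample size. We show that exact highs and lows make both problems polynomial, and we find the minimax rates. Suppose that $n$ periods are observed and that the jump activity is at most $r<2$. The minimax rate for the integrated variance is then $n^{-(2-r)/(5-2r)}$. If the jump density has H\"older smoothness $s>\max\{1/2,(2r-1)/(4-2r)\}$ near a point other than zero, the minimax rate for its value at that point is $n^{-s/(2s+5)}$. No smoothness is needed elsewhere, and the jumps may be asymmetric, of infinite variation and without moments. The estimators rest on a Lipschitz bound for the generator in terms of the joint distribution function of the high, the low and the close.
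\end{abstract}

\section{Introduction}

The variation of an asset price comes partly from diffusion and partly from jumps, and the two carry different risks. They are usually told apart by sampling ever more finely. In practice, market frictions put a floor under the sampling interval, and long historical records often contain only the daily open, high, low and close. It therefore matters what can be learned when the interval stays fixed and only the number of periods grows.

For returns, the answer is discouraging even in a L\'evy model. The Brownian component acts as a Gaussian measurement error on the jumps, and the optimal rates are logarithmic (Neumann and Rei\ss, 2009; Gugushvili, 2009, 2012; Belomestny and Rei\ss, 2015). Root-$n$ theory for the jump measure, as in Nickl and Rei\ss\ (2012), requires the Brownian component to be absent.

Highs and lows have long been known to contain information that returns miss (Feller, 1951; Parkinson, 1980; Garman and Klass, 1980; Rogers and Satchell, 1991). Christensen and Podolskij (2007) proposed summing squared ranges precisely because the sampling interval cannot be made arbitrarily short. They obtained a roughly fivefold reduction of the asymptotic variance for continuous semimartingales, and listed jumps first among their open directions. Kl\"o\ss ner (2008) and Christensen and Podolskij (2012) developed jump-robust versions, and Bollerslev, Li and Li (2024) derived optimal range-based spot estimators. In these papers the interval shrinks to zero, and the gain over returns is a constant factor.

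We show that at a fixed frequency, and in the presence of jumps, the gain is of a different order. Our contribution has three parts. First, the generator of a L\'evy process, tested on compactly supported functions with four integrable derivatives, is a Lipschitz function of the joint distribution function of the high, the low and the close. It can therefore be estimated in this sense at rate $n^{-1/2}$. Second, we determine the minimax rate for the integrated variance. Third, we determine the minimax rate for the jump density, under a lower bound on its smoothness. With jump activity $r$ and local smoothness $s$, the comparison is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Data & Integrated variance & Jump density at $x_0\neq0$\\
\hline
Close & no polynomial rate & no polynomial rate\\
High, low and close & $n^{-(2-r)/(5-2r)}$ & $n^{-s/(2s+5)}$\\
\hline
\end{tabular}
\end{center}

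The starting point is that the high and the low tell us whether the path stayed inside any given interval. This gives access to the process killed on leaving that interval, and hence to its principal eigenfunction. Recovering a generator from eigenfunctions is an idea from the literature on diffusions (Hansen, Scheinkman and Touzi, 1998; Gobet, Hoffmann and Rei\ss, 2004; Alberti, Barnes, Jambhale and Nickl, 2024). Here it is the variation of the interval that resolves the jump measure. We also borrow Hadamard's formula for the variation of an eigenvalue and Le Cam's one-step correction. In a related setting, Ravner, Boxma and Mandjes (2019) estimate the exponent of a L\'evy process with one-sided jumps from its reflection sampled at Poisson times.

Section 2 sets out the model, the estimators and the results. Section 3 concludes. The proofs are in the Appendix.

\section{A L\'evy framework}

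Let the log-price $X$ be a L\'evy process with triplet $\theta=(\sigma^2,b,\nu)$ and generator
\begin{equation}
\A f(x)=\tfrac12\sigma^2f''(x)+bf'(x)+\int\bigl\{f(x+y)-f(x)-yf'(x)\one_{|y|\le1}\bigr\}\nu(\dd y).
\end{equation}
We take the length of a period as the unit of time, so the integrated variance of a period is $\sigma^2$. For $i=1,\dots,n$ we observe the \emph{bar}
\begin{equation}
H_i=\sup_{i-1\le t\le i}(X_t-X_{i-1}),\qquad L_i=\inf_{i-1\le t\le i}(X_t-X_{i-1}),\qquad C_i=X_i-X_{i-1}.
\end{equation}
The bars are independent copies of a vector $(H,L,C)$, whose range is $R=H-L$.

Fix $K\ge4$ and $r\in[0,2)$. Following Jacod and Rei\ss\ (2014), we measure the jump activity by an $r$th moment and consider
\begin{equation}
\Theta_r=\Bigl\{\theta:\ K^{-1}\le\sigma^2\le K,\quad |b|\le K,\quad \int(|y|^r\wedge1)\,\nu(\dd y)\le K\Bigr\}.
\end{equation}
The jumps have finite activity if $r=0$ and finite variation if $r\le1$. Given $x_0\ne0$ and $s>0$, let $\Theta_{r,s}$ consist of those $\theta\in\Theta_r$ for which $\nu$ has a density on $\{|y-x_0|<|x_0|/2\}$ with H\"older norm of order $s$ at most $K$. This density is also denoted by $\nu$. The \emph{minimax risk} of a quantity $\tau(\theta)$ over a class is
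\[
\inf_{\hat\tau}\sup_\theta\bigl(\E_\theta|\hat\tau-\tau(\theta)|^2\bigr)^{1/2}.
\]

\subsection{Return-based estimation}

The logarithmic lower bounds cited above concern somewhat different classes. We record the corresponding benchmark for ours.

\begin{proposition}\label{returns}
Suppose that only $C_1,\dots,C_n$ are observed. For every $\gamma>0$, the minimax risks of $\sigma^2$ over $\Theta_r$ and of $\nu(x_0)$ over $\Theta_{r,s}$ exceed $n^{-\gamma}$ for all large $n$.
\end{proposition}

\subsection{Range-based estimation}

\subsubsection{The distribution of the bar}

For $a>0$ and $0<x<a$, define
\begin{equation}\label{Pa}
P_av(x)=\E\bigl[v(x+C)\,\one\{-L<x<a-H\}\bigr].
\end{equation}
This is the one-period transition operator of $X$ killed on leaving $(0,a)$. It has a simple leading eigenvalue $e^{-\lambda_a}$ with a positive eigenfunction $\varphi_a$, normalized by $\int\varphi_a=1$. Extended by zero, this function satisfies
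\begin{equation}\label{eig}
\A\varphi_a=-\lambda_a\varphi_a\qquad\text{on }(0,a).
\end{equation}
The leading eigenfunction of the adjoint is $\varphi_a^*(x)=\varphi_a(a-x)$. Equation \eqref{eig} is linear in the triplet, and its other ingredients are determined by the law of the bar.

\subsubsection{A minimum distance estimator}

Let $F_\theta$ be the distribution function of $(H,-L,C)$, and let $F_n$ be its empirical version from the first $\lceil n/2\rceil$ bars. Choose $\tilde\theta\in\Theta_r$ to minimize $\|F_n-F_{\tilde\theta}\|_\infty$ up to $n^{-1/2}$. The choice is measurable if it is made from a countable subset that is dense for this distance. A tilde marks quantities computed under $\tilde\theta$.

\begin{theorem}\label{stab}
For each $M>0$ there is a constant $c=c(M,K,r)$ such that, for any $\theta,\tilde\theta\in\Theta_r$ and any $f$ supported in $[-M,M]$ whose fourth derivative is a finite measure,
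\begin{equation}\label{lip}
|\A f(0)-\tilde\A f(0)|\le c\,\|F_\theta-F_{\tilde\theta}\|_\infty\,\|f^{(4)}\|_1 .
\end{equation}
Here $\|\cdot\|_1$ is the total variation norm. In particular, for the minimum distance estimator, the supremum of the left side over all such $f$ with $\|f^{(4)}\|_1\le1$ is $O(n^{-1/2})$ in root mean square, uniformly over $\Theta_r$.
\end{theorem}

If $f$ vanishes near zero, then $\A f(0)=\int f\,\dd\nu$. Such integrals of the jump measure are thus estimable at the parametric rate, in spite of the Brownian component.

To reach the optimal rates for $\sigma^2$ and $\nu(x_0)$, we update the eigenfunctions once, using the remaining bars:
\begin{equation}\label{update}
\hat\varphi_a(x)=\frac{e^{\tilde\lambda_a}}{\lfloor n/2\rfloor}\sum_{i>\lceil n/2\rceil}\tilde\varphi_a(x+C_i)\,\one\{-L_i<x<a-H_i\}.
\end{equation}

\subsubsection{The integrated variance}

Let $\alpha_a=\varphi_a'(0+)$ and $\beta_a=-\varphi_a'(a-)$ be the boundary slopes, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product. We show that
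\begin{equation}\label{had}
\sigma^2=2(\lambda_1-\lambda_2)\Bigl(\int_1^2\frac{\alpha_a\beta_a}{\langle\varphi_a,\varphi_a^*\rangle}\,\dd a\Bigr)^{-1}.
\end{equation}
Neither the drift nor the jump measure appears explicitly in this identity. With $h=n^{-1/(5-2r)}$, set
\[
\hat\alpha_a=\frac{4\hat\varphi_a(h)-\hat\varphi_a(2h)}{2h},\qquad
\hat\beta_a=\frac{4\hat\varphi_a(a-h)-\hat\varphi_a(a-2h)}{2h}.
\]
Define $\hat\sigma^2$ by inserting $\hat\alpha_a,\hat\beta_a,\tilde\lambda_a,\tilde\varphi_a$ into \eqref{had} and truncating the result to $[K^{-1},K]$.

\begin{theorem}\label{IV}
For every $r\in[0,2)$, the minimax risk of $\sigma^2$ over $\Theta_r$, based on $n$ bars, is of exact order
\[
n^{-(2-r)/(5-2r)}.
\]
The estimator $\hat\sigma^2$ attains this rate.
\end{theorem}

The rate is $n^{-2/5}$ for finite activity and $n^{-1/3}$ for $r=1$.

\subsubsection{The jump density}

We now state the main result. Put $s_r=\max\{1/2,(2r-1)/(4-2r)\}$.

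\begin{theorem}\label{density}
Let $r\in[0,2)$, $x_0\ne0$ and $s>s_r$. The minimax risk of $\nu(x_0)$ over $\Theta_{r,s}$, based on $n$ bars, is of exact order
\[
n^{-s/(2s+5)}.
\]
The lower bound holds for every $s>0$.
\end{theorem}

To describe the estimator, let $x_0>0$; otherwise replace $X$ by $-X$. Take $h=n^{-1/(2s+5)}$ and $f(y)=h^{-1}\mathcal K((y-x_0)/h)$, where $\mathcal K\in C_c^\infty(-1,1)$ is a kernel of order greater than $s$. Then
\begin{equation}\label{nuhat}
\hat\nu(x_0)=\int f\,\dd\tilde\nu+\int W''(a)\,\langle g_a,\hat\varphi_a-\tilde\varphi_a\rangle\,\dd a .
\end{equation}
The weights $W$ and $g_a$ solve linear equations under $\tilde\theta$. They are given in Lemma \ref{weights} and Equation \eqref{ga}.

\begin{remark}\upshape
After two integrations by parts, the main contribution of a bar to \eqref{nuhat} is a bounded multiple of $W(R_i)$. It is therefore the range that carries the fine information about jump sizes. The exponent has a heuristic explanation. A jump starts within $h$ of the low and lands within $h$ of the high with probability of order $h^2$, and the range then measures it with an error of order $h$. The problem should thus be as hard as estimating the second derivative of a density.
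\end{remark}

\section{Conclusions and directions for future research}

At a fixed sampling frequency, recording the high and the low turns the separation of Brownian motion from L\'evy jumps into a problem with polynomial rates. We have found the optimal rate for the integrated variance at every activity level below two. We have also found it for the jump density when $s>s_r$, which for jumps of finite variation means $s>1/2$.

Several questions remain. We do not know whether the lower bound of Theorem \ref{density} is attained for $s\le s_r$. The estimators use knowledge of $r$, $s$ and $K$, and we have not studied their computation or their finite sample behavior. Finally, the theory assumes constant characteristics and exactly recorded extremes. An independent random clock leaves $\varphi_a$ unchanged, which suggests a route to stochastic volatility. For extremes computed from finitely many prices per period, as in Christensen and Podolskij (2007), it would be useful to know how many prices are needed to retain the rates.

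\appendix
\section{Appendix}

Throughout, $a$ ranges over a fixed compact subinterval of $(0,\infty)$, and constants implied by $\lesssim$ are uniform over $a$ and $\Theta_r$. Functions on $(0,a)$ are extended by zero, and derivatives are distributional. We write $\|u\|_J$ for the $L^1$ or total variation norm on $J$, $J^t$ for the $t$-neighborhood of $J$, $d_a(x)=x\wedge(a-x)$, and $(N\star u)(x)=\int N(y-x)u(\dd y)$. A function is $C^{1,1}$ if it and its derivative are bounded and Lipschitz, with uniform constants. Statements about $\A$ also hold for its adjoint $\A^*$, the generator of $-X$.

\subsection{Preliminary results}

Put $\rho=r-1$ if $r>1$. If $r\le1$, fix any $\rho\in(0,1)$. Integration by parts gives, for compactly supported $u$,
\begin{equation}\label{rep}
\A u=\tfrac12\sigma^2u''+N\star u'',
\end{equation}
where, for $y>0$,
\[
N(y)=\int_{(y,1]}(z-y)\,\nu(\dd z)-\int_{(1,\infty)}(y\wedge z)\,\nu(\dd z)-b .
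\]
For $y<0$, $N$ is given by the mirror image of the two integrals. On bounded sets $|N(y)|\lesssim|y|^{-\rho}$, and $N$ has uniformly bounded variation on compact sets not containing zero.

At distance at least $t\le1$ from the support of $u$, we have
\begin{equation}\label{far}
\A u(x)=\int_{|y|\ge t}u(x+y)\,\nu(\dd y),\qquad \nu(|y|\ge t)\lesssim t^{-1-\rho}.
\end{equation}
Splitting $u$ with a smooth cutoff therefore gives, for fixed $t$ and bounded $J$,
\begin{equation}\label{split}
\|\A u\|_J\lesssim\|u''\|_{J^t}+\|u\|_1 .
\end{equation}

\begin{lemma}\label{spectral}
Let $U_a=e^{\lambda_a}P_a$ and $\Pi_av=\varphi_a\langle\varphi_a^*,v\rangle/\langle\varphi_a^*,\varphi_a\rangle$.
\begin{enumerate}
\item[(i)] For some $c>0$, $\|U_a^k-\Pi_a\|\lesssim e^{-ck}$ on $L^2$ and on $L^\infty$. The function $\varphi_a$ is bounded, and it is bounded away from zero at a fixed distance from the endpoints.
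\item[(ii)] After rescaling $(0,a)$ to $(0,1)$, the following are $C^{1,1}$ in $a$: $\lambda_a$, $\varphi_a\in H^1_0$, and the operator $P_a:H^{-1}\to H_0^1$.
\item[(iii)] On compact subsets of $(0,\infty)$, $R$ has a bounded density.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Let $\psi$ be the characteristic exponent of $X$. The killed semigroup is associated with the form $-\langle\A u,v\rangle$ on $H_0^1(0,a)$. This form is coercive and sectorial, since $\operatorname{Re}\psi(\omega)\ge\sigma^2\omega^2/2$ and $|\psi(\omega)|\lesssim1+\omega^2$. Hence the semigroup is analytic, and it is a contour integral of resolvents that are uniformly bounded from $H^{-1}$ to $H^1_0$ (Kato, 1976, Chapters VI and IX).

Because $\sigma>0$, its kernel at time $t$ is positive and $O(t^{-1/2})$. By Jentzsch's theorem (Schaefer, 1974, Theorem V.6.6), the spectral radius of $P_a$ is a simple eigenvalue, with a positive eigenfunction, and all other eigenvalues have smaller modulus. The functions $N$ form a relatively compact set in $L^1_{\rm loc}$, so the rescaled forms are relatively compact in norm. Their limits again belong to killed L\'evy processes with $\sigma>0$, since jump mass lost at infinity acts like jumps larger than $a$. Continuity of isolated eigenvalues and their projections makes the bounds in (i) uniform. They pass from $L^2$ to $L^\infty$ because the kernel is bounded.

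For (ii), jumps longer than the largest $a$ contribute only a killing term. Once they are replaced by that term, $\psi''$ is bounded and $|\psi'(\omega)|\lesssim1+|\omega|$. The rescaled symbol $\psi(\omega/a)$ then has two $a$-derivatives that are $O(1+\omega^2)$. Thus the forms are $C^{1,1}$ in $a$, and so are their resolvents, semigroups and leading eigenprojections. Finally, $\E(a-R)^+=\langle1,P_a1\rangle$ is $C^{1,1}$, which gives (iii). \done

Call a family $u_a\in H_0^1(0,a)$ \emph{regular} if $a\mapsto u_a(a\,\cdot)$ is $C^{1,1}$ in $H_0^1(0,1)$, and $\A u_a$ or $\A^*u_a$ is bounded on $(0,a)$. The families $\varphi_a$, $\varphi_a^*$ and $P_a1$ are regular. For the last one, the generator commutes with the semigroup, which maps $L^2$ into $L^\infty$ at positive times.

\begin{lemma}\label{regular}
\begin{enumerate}
\item[(i)] Let $u\in H_0^1(0,a)$ and $\A u=v$ on $(0,a)$. Then $\|u''\|_1\lesssim\|v\|_{(0,a)}$, and $|u''|\lesssim\|v\|_\infty d_a^{-\rho}$ on $(0,a)$.
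\item[(ii)] For a regular family, $u$, $\partial_xu$ and $\partial_au$ are bounded on $\{0<x<a\}$. Moreover, $\partial_a^2u$ is the sum of a term $O(d_a^{-\rho})$ and a term that is bounded in $L^2(\dd x)$ uniformly in $a$.
\item[(iii)] The slopes $\alpha_a,\beta_a$ are continuous in $a$, bounded, and bounded away from zero.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Coercivity gives $\|u\|_{H^1}\lesssim\|v\|_{(0,a)}$. Integrating \eqref{rep}, we get
\[
u'=2\sigma^{-2}\one_{(0,a)}(V-N\star u')
\]
for a primitive $V$ of $v$. Write $N=N_1+N_2$, with $N_1$ small in $L^1$ and $N_2$ of bounded variation. The term $V-N_2\star u'$ has $BV$ norm $O(\|v\|_{(0,a)})$. The operator involving $N_1$ is a contraction on both $L^2$ and $BV$. This proves the first bound. Inside $(0,a)$ we now have
\begin{equation}\label{second}
\tfrac12\sigma^2u''(x)=v(x)-u'(0+)N(-x)+u'(a-)N(a-x)-\int_0^aN(y-x)u''(y)\,\dd y .
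\end{equation}
The kernel $|x-y|^{-\rho}$ preserves the bound $d_a^{-\rho}$, and a finite iterate of it is bounded. Iterating \eqref{second} proves the second bound.

Part (ii) follows from the chain rule for $u_a(x)=\bar u(a,x/a)$. The only term in $\partial_a^2u$ not controlled by the $C^{1,1}$ bound in $H_0^1$ is the second spatial derivative, which is covered by (i).

In (iii), boundedness and continuity follow from (i), which makes $\varphi_a'$ uniformly H\"older on $(0,a)$. For the lower bound, put $\eta=(1-\rho)/2$. Let $v(x)=x_++x_+^{1+\eta}$, multiplied by a cutoff that equals one near zero and vanishes before $a/2$. By \eqref{rep}, $\A v(x)\ge cx^{\eta-1}-c'x^{-\rho}\ge0$ on a fixed interval $(0,t)$. Outside that interval $\varphi_a\gtrsim v$ by Lemma \ref{spectral}, and inside it $\A\varphi_a\le0$. The maximum principle gives $\varphi_a\gtrsim v$ everywhere, so $\alpha_a\gtrsim1$. The other endpoint is symmetric. \done

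The next lemma says that equations like \eqref{rep} propagate no singularities at the level of two derivatives in $L^1$.

\begin{lemma}\label{local}
On a bounded interval $\Omega$, let
\[
Tu(x)=c(x)u''(x)+\int k(x,y)u''(y)\,\dd y,\qquad c\asymp1,\quad |k(x,y)|\lesssim|x-y|^{-\rho}.
\]
Suppose that, for some $m\ge2$ and all $t\le1$, the norm of $Tu$ on $\Omega\setminus I^t$ is $O(t^{-m}\|u\|_1)$ whenever $u$ is supported in an interval $I$. Then, for $u\in W^{2,1}$ compactly supported in $\Omega$ and intervals $J$ with $J^t\subset\Omega$,
\[
\|u''\|_J\lesssim\|Tu\|_{J^t}+t^{-m}\|u\|_1 .
\]
\end{lemma}

\noindent\textbf{Proof.} Write $u=\sum_ju_j$, using a smooth partition of unity with supports of length $2\tau$. Within distance $\tau$ of the $j$th support, the integral term of $Tu_j$ has norm $O(\tau^{1-\rho}\|u_j''\|_1)$. Elsewhere it has norm $O(\tau^{-m}\|u_j\|_1)$. By interpolation, the sum of $\|u_j''\|_1$ over the supports within $\tau$ of $J$ is $O(\|u''\|_{J^{3\tau}}+\tau^{-2}\|u\|_1)$. For $\tau$ below a fixed constant, it follows that
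\[
\|u''\|_J\le\tfrac12\|u''\|_{J^{3\tau}}+O\bigl(\|Tu\|_J+\tau^{-m}\|u\|_1\bigr).
\]
Apply this to successively larger intervals, with $\tau_i=c_0t\,2^{-i/(2m)}$ and $c_0$ small, and sum the resulting geometric series. \done

By \eqref{far}, the lemma applies to $T=\A$, and by mollification it then extends to measures $u$. Since $\A\varphi_a''=-\lambda_a\varphi_a''$ inside $(0,a)$, we obtain
\begin{equation}\label{fourth}
\|\varphi_a^{(4)}\|_{(t,a-t)}\lesssim t^{-2}.
\end{equation}

\subsection{Proof of Proposition \ref{returns}}

Interpolate linearly between two triplets and differentiate the characteristic function of $C$. This bounds the total variation distance between the two laws of $C$ by $\|(\A_1-\A_0)^*\phi\|_1$, where $\phi$ is the $N(0,1/K)$ density. Fix a large integer $k$ and a small $c>0$.

For the density, start from Brownian motion plus a compound Poisson process with $\nu_0(y)=ce^{-|y|}$. Add $ch^s\chi^{(k)}((y-x_0)/h)$ to $\nu_0$, where $\chi\in C_c^\infty$ and $\chi^{(k)}(0)\ne0$.

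For the variance, take a signed measure on $[1,2]$ whose second moment is one and whose other moments up to order $k$ vanish. Let $\nu_1$ and $\nu_0$ be $c$ times its positive and negative parts, with the jump sizes multiplied by $h$. Put $b=0$, $\sigma_0^2=1$ and $\sigma_1^2=1-ch^2$.

In both cases Taylor's formula bounds the distance by $O(h^k)$. With $h=n^{-2/k}$, the samples are asymptotically indistinguishable, while the targets differ by a multiple of $h^s$ or $h^2$. As $k$ is arbitrary, the claim follows. \done

\subsection{Proof of Theorem \ref{stab}}

Put $\varepsilon=\|F_\theta-F_{\tilde\theta}\|_\infty$. Integration by parts in \eqref{Pa} gives
\begin{equation}\label{Pclose}
\|(P_a-\tilde P_a)v\|_\infty+\|(P_a-\tilde P_a)^*v\|_\infty\lesssim\varepsilon\|v'\|_1 .
\end{equation}
For the second term, we use that $P_a^*$ is $P_a$ conjugated by $x\mapsto a-x$. Hence $P_a\tilde\varphi_a=e^{-\tilde\lambda_a}\tilde\varphi_a+O(\varepsilon)$. Pairing with $\varphi_a^*$ and then using Lemma \ref{spectral}(i), we get
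\begin{equation}\label{eigclose}
|\lambda_a-\tilde\lambda_a|+\|\varphi_a-\tilde\varphi_a\|_\infty\lesssim\varepsilon .
\end{equation}

Let $G$ be a continuous function with $G''=\frac12(\sigma^2-\tilde\sigma^2)\delta_0+N-\tilde N$. Then
\[
(\A-\tilde\A)f(0)=\int Gf^{(4)},
\]
so it suffices to show that $G$ is within $O(\varepsilon)$ of a cubic polynomial on $[-M,M]$. On $(0,a)$,
\[
(G\star\varphi_a'')''=(\A-\tilde\A)\varphi_a=-\tilde\A(\varphi_a-\tilde\varphi_a)-\lambda_a\varphi_a+\tilde\lambda_a\tilde\varphi_a .
\]
By \eqref{rep} and \eqref{eigclose}, the right side is the second derivative of a function of size $O(\varepsilon)$. Thus
\begin{equation}\label{Geq}
(G\star\varphi_a'')(x)=\alpha_aG(-x)+\beta_aG(a-x)+\int_0^aG(y-x)\varphi_a''(y)\,\dd y
\end{equation}
is within $O(\varepsilon)$ of an affine function of $x\in[0,a]$. Adding a cubic to $G$ changes only this affine function.

\medskip\noindent\textbf{Part I: a neighborhood of zero.} Let $\varphi_a^0(x)=(\pi/2a)\sin(\pi x/a)$ on $(0,a)$. We claim that, for all continuous $G$ and in the uniform norm,
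\begin{equation}\label{BM}
\dist_{[-1,1]}(G,\text{cubics})\lesssim\sup_{1/2\le a\le1}\dist_{[0,a]}\bigl(G\star(\varphi_a^0)'',\text{affine functions}\bigr).
\end{equation}
Otherwise there are $G_k$ whose norm and distance to the cubics both equal one, while the right side tends to zero. By the analogue of \eqref{Geq}, the functions $x\mapsto G_k(-x)+G_k(a-x)$ are equicontinuous up to a uniformly vanishing error. Averaging over $a$ shows the same for $G_k$ on $[-1/2,0]$. Taking $a=1/2$ and $a=1$ extends this to $[0,1]$, and then to $[-1,-1/2]$. A subsequence therefore converges to some $G$ at distance one from the cubics.

The distribution $D=G^{(4)}$ satisfies $D\star\varphi_a^0=0$ on $(0,a)$. Applying $\partial_x^2+\pi^2/a^2$ gives $D(-x)+D(a-x)=0$ there. Since $a$ varies, $D$ equals $c\operatorname{sign}(y)$ away from zero. As $G$ is continuous, the part of $D$ supported at zero acts as a differential operator $c_0+c_1\partial+c_2\partial^2$. The equation becomes
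\[
\bigl(2ca/\pi+c_1\pi/a\bigr)\cos(\pi x/a)+\bigl(c_0-c_2\pi^2/a^2\bigr)\sin(\pi x/a)=0
\]
for all $a\in[1/2,1]$. Hence $D=0$, a contradiction. This proves \eqref{BM}.

Now rescale space by a small $t_1$. Then $N$ becomes $t_1N(t_1\cdot)$, which has norm $O(t_1^{1-\rho})$ on $[-1,1]$. As $t_1\to0$, the rescaled and normalized eigenfunctions converge to $\varphi_a^0$ in $H^1$, uniformly over $\Theta_r$ and $a\in[1/2,1]$. By \eqref{second}, their second derivatives converge in total variation. For one fixed small $t_1$, we may therefore replace $\varphi_a^0$ in \eqref{BM} by these eigenfunctions. After subtracting a cubic, we conclude that $|G|\lesssim\varepsilon$ on $[-t_1,t_1]$.

\medskip\noindent\textbf{Part II: continuation.} Let $\bar G(a)=\sup_{[-t_1,a]}|G|$. For $a\ge t_1$, take the second difference of \eqref{Geq} at $x=0,t_1/2,t_1$. This removes the affine function. By Lemma \ref{regular}, for $\tau\le t_1/2$,
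\[
\bar G(a)\lesssim\varepsilon+\bar G(a-\tau)+\tau^{1-\rho}\bar G(a).
\]
Choose $\tau$ so that the last term can be absorbed. Finitely many steps give $\bar G(M)\lesssim\varepsilon$. The negative side follows by using $x=a,a-t_1/2,a-t_1$. This proves \eqref{lip}.

For the minimum distance estimator, $\varepsilon\le2\|F_n-F_\theta\|_\infty+n^{-1/2}$. By Kiefer (1961), $\sqrt n\|F_n-F_\theta\|_\infty$ has sub-Gaussian tails, uniformly over all distributions. Hence
\begin{equation}\label{moments}
\E\varepsilon^k\lesssim n^{-k/2}\qquad\text{for every fixed }k>0,
\end{equation}
and the proof is complete. \done

We will also need a consequence in a stronger norm. With $\kappa=(1-\rho)/(2-\rho)$,
\begin{equation}\label{strong}
|\sigma^2-\tilde\sigma^2|+\inf_{l\text{ affine}}\|N-\tilde N-l\|_{[-M,M]}\lesssim\varepsilon^{\kappa}.
\end{equation}
To see this, normalize $G$ so that $|G|\lesssim\varepsilon$, and put $t_0=\varepsilon^{1/(2-\rho)}$. On $J=\pm[t,2t]$ we have $G^{(4)}=\nu-\tilde\nu$. Interpolation gives, for $\tau\le t$,
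\[
\|G''\|_J\lesssim\tau^{-2}\varepsilon t+\tau^2t^{-1-\rho}.
\]
For $t\ge t_0$, the optimal $\tau$ yields $(\varepsilon t^{-\rho})^{1/2}$. The sum over dyadic $t\ge t_0$ is $O(t_0^{1-\rho})=O(\varepsilon^\kappa)$. The region $0<|y|<t_0$ also contributes $O(t_0^{1-\rho})$. Finally,
\[
G(t_0)+G(-t_0)-2G(0)=\tfrac12(\sigma^2-\tilde\sigma^2)t_0+O(t_0^{2-\rho}),
\]
which bounds the first term in \eqref{strong}.

\subsection{Proof of Theorem \ref{IV}}

\noindent\textbf{Part I: the upper bound.} As a measure on $(0,\infty)$,
\begin{equation}\label{outside}
\A\varphi_a=-\lambda_a\varphi_a+\tfrac12\sigma^2\beta_a\delta_a+j_a,\qquad j_a(x)=\one_{x>a}\int\varphi_a(x+y)\,\nu(\dd y).
\end{equation}
Since $\varphi_a$ is Lipschitz, $0\le j_a(x)\lesssim(x-a)^{-\rho}$ on bounded sets. The same formula holds for $\A^*\varphi_a^*$, with $\alpha_a$ in place of $\beta_a$. Pairing it with $\varphi_{a'}$ for $a'>a$ gives
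\[
(\lambda_a-\lambda_{a'})\langle\varphi_a^*,\varphi_{a'}\rangle=\tfrac12\sigma^2\alpha_a\varphi_{a'}(a)+O\bigl((a'-a)^{2-\rho}\bigr).
\]
Hence $-\partial_a\lambda_a=\frac12\sigma^2\alpha_a\beta_a/\langle\varphi_a,\varphi_a^*\rangle$, which integrates to \eqref{had}.

Condition on the first half of the sample. By Lemma \ref{regular}, $P_a1\lesssim d_a$. By \eqref{eigclose}, $\hat\varphi_a(x)$ therefore has mean $\varphi_a(x)+O(\varepsilon d_a(x))$ and variance $O(d_a(x)/n)$. Moreover,
\[
\frac{4\varphi_a(h)-\varphi_a(2h)}{2h}=\alpha_a+O(h^{2-r}).
\]
For $r>1$, this follows from $|\varphi_a''|\lesssim d_a^{1-r}$. For $r\le1$, the function $\int\{\varphi_a(x+y)-\varphi_a(x)\}\nu(\dd y)$ is bounded, and its modulus of continuity at $t$ is $O(\int(|y|\wedge t)\nu(\dd y))=O(t^{1-r})$. By \eqref{eig}, $\varphi_a''$ has the same properties on $(0,a)$. The difference formula is exact for quadratics vanishing at zero, so the claim follows.

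Thus $\hat\alpha_a$, and likewise $\hat\beta_a$, has mean squared error $O(h^{4-2r}+(nh)^{-1})$, uniformly in $a\in[1,2]$. The other ingredients of \eqref{had} have errors $O(\varepsilon)$, and the integral is bounded away from zero. Together with \eqref{moments} and the truncation, this proves the upper bound.

\medskip\noindent\textbf{Part II: the lower bound, bars of moderate range.} Put $h_n=n^{-1/(5-2r)}$ and $v=h_n^{2-r}$. For $h\in[h_n,\sqrt{h_n}]$, consider the process with Brownian variance $1-v$, no drift, and jumps $\pm h$, each with intensity $v/(2h^2)$. Let $Q_h$ be the law of its bar, and let $Q_0$ be that of standard Brownian motion. The two processes behind $Q_0$ and $Q_{h_n}$ belong to $\Theta_r$ for large $n$. Write
\[
\mathcal H_h(B)=\int_B\bigl(\sqrt{\dd Q_h}-\sqrt{\dd Q_0}\bigr)^2,
\]
and omit $B$ for the whole space. By Le Cam's two-point method (Tsybakov, 2009, Chapter 2), it suffices to show that $\mathcal H_{h_n}\lesssim v^2h_n=1/n$. In this part we prove that, for fixed $0<m<M$,
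\begin{equation}\label{core}
\mathcal H_h(m\le R\le M)\lesssim v^2h .
\end{equation}

Let $p_t^h(o,c)$ be the transition density killed outside $I=(l,u)$. Given the opening level $o$, the low, the high and the close have density $q_h=-\partial_l\partial_up_1^h(o,c)$ on $\{l<o,c<u\}$. This is initially a distributional derivative; the bounds below show that it is a function. The boundary of this set has probability zero, because there is a Brownian component.

Fix $I_*=(l_*,u_*)$ with length in $[m,M]$. Choose smooth functions $\chi_1,\chi_2$ that equal one near $l_*$ and $u_*$, respectively, and vanish at distance $|I_*|/3$ and beyond. Pull nearby intervals back to $I_*$ by
\[
\Phi(x)=x+(l-l_*)\chi_1(x)+(u-u_*)\chi_2(x),
\]
and set $k^h_t(x,y)=p_t^h(\Phi(x),\Phi(y))$. Let $\partial^\iota$ stand for any of $1,\partial_l,\partial_u,\partial_l\partial_u$, evaluated at $I_*$, and put
\[
\|k\|_*=\sum_\iota\|\partial^\iota k\|_{H_0^1\otimes H_0^1}.
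\]
The chain rule gives
\[
-q_h=\bigl(\partial_l-\chi_1(o)\partial_o-\chi_1(c)\partial_c\bigr)\bigl(\partial_u-\chi_2(o)\partial_o-\chi_2(c)\partial_c\bigr)k_1^h .
\]
Since the supports of $\chi_1$ and $\chi_2$ are disjoint, no term contains $\partial_o^2$ or $\partial_c^2$.

For $x$ in the middle third of $I$, Hopf's lemma gives $-\partial_lp^0_{1/2}(o,x)\gtrsim u-o$ and $\partial_up^0_{1/2}(x,c)\gtrsim c-l$. Retaining only the paths that attain one extreme in each half of the period, we find
\[
q_0\gtrsim(u-o)(c-l)+(o-l)(u-c)\gtrsim\dist(o,\partial I)\vee\dist(c,\partial I).
\]
The first bound also gives $q_0\gtrsim1$ wherever the coefficient of $\partial_o\partial_c$ is nonzero. Every other term is undifferentiated in $o$ or in $c$, and Hardy's inequality applies in that variable. Hence
\begin{equation}\label{chik}
\iint_{I_*^2}\frac{(q_h-q_0)^2}{q_0}\,\dd o\,\dd c\lesssim\|k_1^h-k_1^0\|_*^2 .
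\end{equation}

Let $T_h(y)=h^{-1}(1-|y|/h)^+$. The two generators differ by $\frac v2(T_h\star f-f)''$. The pulled-back forms therefore differ by $(\mathcal E^h-\mathcal E^0)(f,g)=\frac v2\langle Bf',g'\rangle$, where
\[
Bw(x)=\int_{\mathbb R}T_h\bigl(\Phi(y)-\Phi(x)\bigr)\Phi'(y)\Bigl\{\frac{w(y)}{\Phi'(y)}-\frac{w(x)}{\Phi'(x)}\Bigr\}\dd y .
\]
The kernel in front of the braces, and its first derivatives in $l$ and $u$, are $O(h^{-1})$ and supported on $|x-y|\lesssim h$. The mixed derivative of $B$ vanishes for small $h$. Consequently,
\begin{equation}\label{B}
\|\partial^\iota Bw\|_2\lesssim\min\bigl\{\|w\|_2,\ h^{1/2}\|w\|_{BV}\bigr\}.
\end{equation}

The resolvents $\mathcal R^h_z=(z\Phi'+\mathcal E^h)^{-1}$ and their derivatives $\partial^\iota$ are uniformly bounded from $H^{-1}$ to $H_0^1$ on a sectorial contour. As operators, $k^h_{2t}=k^h_t\Phi'k^h_t$ and
\[
\Delta_t:=k_t^h-k_t^0=-\frac1{2\pi i}\int e^{zt}\,\mathcal R_z^h(\mathcal E^h-\mathcal E^0)\mathcal R_z^0\,\dd z .
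\]
The embedding $H_0^1\subset H^{-1}$ is Hilbert--Schmidt. The semigroup identity and the first bound in \eqref{B} therefore give $\|\Delta_t\|_*\lesssim v$ for each fixed $t>0$. The Brownian kernel $\mathcal R_z^0\Phi'k_t^0$ is smooth on the closed square and in $(l,u)$, uniformly on the contour, as its sine series shows. The second bound in \eqref{B} then gives $\|\Delta_t\Phi'k_t^0\|_*\lesssim vh^{1/2}$. By symmetry of the kernels and the semigroup identity,
\[
\|\Delta_{2t}\|_*\lesssim vh^{1/2}+\|\Delta_t\|_*^2 .
\]
Since $v$ is a positive power of $h_n$, a fixed number of iterations yields $\|\Delta_1\|_*\lesssim vh^{1/2}$. By translation invariance, integrating \eqref{chik} over the length of $I_*$ proves \eqref{core}.

\medskip\noindent\textbf{Part III: the lower bound, very short and very long bars.} A bar is a function of the bars of the two half periods. After multiplication by $\sqrt2$, these are independent with law $Q_{\sqrt2h}$, or $Q_0$ in the Brownian case. Their rescaled ranges satisfy $R_1\vee R_2\le\sqrt2R\le R_1+R_2$. Under all the laws considered, $\PP(R\le x)\lesssim x$, since $C$ has a bounded density. Also $\PP(R>x)\lesssim e^{-cx}$, by Doob's inequality. We use the data processing inequality together with
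\[
\bigl(\sqrt{q_1q_2}-\sqrt{q_1'q_2'}\bigr)^2\le2\bigl(\sqrt{q_1}-\sqrt{q_1'}\bigr)^2q_2+2q_1'\bigl(\sqrt{q_2}-\sqrt{q_2'}\bigr)^2 .
\]
If $R>x$, then $R_1>1.2x$ or $R_2>0.2x$, and the same holds with the indices exchanged. Thus
\begin{align*}
\mathcal H_h(R<m)&\le c'm\,\mathcal H_{\sqrt2h},\\
\mathcal H_h(R>x)&\le4\mathcal H_{\sqrt2h}(R>1.2x)+c'e^{-cx}\,\mathcal H_{\sqrt2h}.
\end{align*}

Let $J=\lfloor\log_2(1/h_n)\rfloor$, $Z_j=\mathcal H_{2^{j/2}h_n}$ and $\eta=2^{-7}$. Iterate the second inequality up to level $J$, and there use $\mathcal H_h(R>x)\lesssim e^{-cx}$. The factors $\exp(-c\,1.2^kM)$ decay faster than any geometric sequence. We can therefore fix $m$ small and $M$ large such that, by \eqref{core},
\[
Z_j\le c''v^22^{j/2}h_n+\sum_{k=1}^{J-j}\eta^kZ_{j+k}+\eta^{J-j},\qquad 0\le j<J .
\]
Starting from $Z_J\le2$, backward induction gives $Z_j\le2c''v^22^{j/2}h_n+2(4\eta)^{J-j}$. Hence $Z_0\lesssim v^2h_n+h_n^5\lesssim1/n$. \done

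\subsection{Proof of Theorem \ref{density}}

Let $x_0>0$ and $\ell=x_0/10$, and take $n$ large enough that $h<\ell$. If $r\le1$, choose $\rho$ small. In all cases we then have $s\ge(1+2\rho)/(2-2\rho)$, or equivalently
\begin{equation}\label{scond}
\kappa(s+5/2)\ge3/2 .
\end{equation}
Note that $\|f''\|_1\asymp h^{-2}$, $\|f''\|_2\asymp h^{-5/2}$ and $\|f^{(4)}\|_1\asymp h^{-4}$.

\medskip\noindent\textbf{Part I: construction of the weights.} In this part every object is computed under $\tilde\theta$, and we omit the tilde. Let $\chi$ be smooth, equal to one on $(-\infty,\ell]$ and zero on $[2\ell,\infty)$. Let $\Psi$ be the multiple of $\chi\varphi^*_{3\ell}$ with $\Psi'(0+)=1$. By Lemma \ref{regular} and \eqref{fourth},
\begin{equation}\label{Psi}
\Psi''=\delta_0+p,\qquad |p(x)|\lesssim x^{-\rho}\one_{(0,2\ell)}(x),\qquad \|p''\|_{(t,\infty)}\lesssim t^{-2}.
\end{equation}

We claim that $\A^*\Psi$ is bounded and Lipschitz on $(0,12\ell)$. On $(0,\ell/2)$, use the eigenvalue equation for $\varphi_{3\ell}^*$, and apply \eqref{far} to the Lipschitz function $(1-\chi)\varphi_{3\ell}^*$. On $(\ell/3,12\ell)$, split $\Psi$ into a Lipschitz function supported in $[0,\ell/4]$ and a function with three bounded derivatives. Then use \eqref{far} and \eqref{rep}, respectively.

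For $a\in[4\ell,11\ell]$, let $\gamma_a$ be the restriction of $(\A^*+\lambda_a)\Psi$ to $(0,a)$. It is orthogonal to $\varphi_a$, so we may define
\begin{equation}\label{ga}
g_a=\Pi_a^*\Psi-\sum_{k\ge0}(U_a^*)^k\gamma_a .
\end{equation}
This function satisfies
\begin{equation}\label{gprop}
(I-U_a^*)g_a=-\gamma_a,\qquad\langle g_a,\varphi_a\rangle=\langle\Psi,\varphi_a\rangle .
\end{equation}
The term $\gamma_a$ is Lipschitz in $x$ and depends on $a$ only through $\lambda_a$. After rescaling, it is therefore $C^{1,1}$ in $H^{-1}$. The sum over $k\ge1$ equals $U_a^*(I-U_a^*+\Pi_a^*)^{-1}\gamma_a$. By Lemma \ref{spectral}, $g_a+\gamma_a$ is a regular family.

For $u\in W^{2,1}$ compactly supported in $(\ell,12\ell)$, put
\[
Su(x)=\int u''(a)\varphi_a(x)\,\dd a,\qquad S_1u(x)=\int u''(a)\lambda_a\varphi_a(x)\,\dd a .
\]

\begin{lemma}\label{weights}
There is a function $W$, supported in $[4\ell,11\ell]$, such that
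\[
\|W\|_2\lesssim h^{-5/2},\qquad\|W''\|_1\lesssim h^{-4},\qquad\bigl\|(f-\Psi\star SW)^{(4)}\bigr\|_1\lesssim h^{-2}.
\]
\end{lemma}

\noindent\textbf{Proof.} For $x>0$, integrating by parts in $a$ and differentiating in $x$ give, respectively,
\begin{align}
Su(x)&=\beta_xu(x)+\int_{a>x}u(a)\,\partial_a^2\varphi_a(x)\,\dd a,\label{V0}\\
(Su)''(x)&=\beta_xu''(x)+\int_{a>x}u''(a)\,\varphi_a''(x)\,\dd a.\label{V2}
\end{align}
By Lemma \ref{regular}, $\|Su\|_1\lesssim\|u\|_1$. Since $\lambda_a\varphi_a$ is regular, also $\|S_1u\|_1\lesssim\|u\|_1$. On $[\ell,12\ell]$, the right sides of \eqref{V0} and \eqref{V2} are Volterra operators with uniformly bounded inverses on $L^1$ and $L^2$. Indeed, $\beta_x\asymp1$, the integral parts have small norm on short intervals, and we may solve from right to left.

\emph{Step 1.} Let $V_0$ solve the Volterra equation $V_0+p\star V_0=f''$, with $V_0=0$ beyond $11\ell$. On $[-\ell,12\ell]$ we have $\|V_0\|_q\lesssim\|f''\|_q$ for $q=1,2$, and $\|V_0''\|_1\lesssim h^{-4}$. By \eqref{Psi}, Lemma \ref{local} applies to $Tu=u''+p\star u''$. Take for $u$ the function $V_0$, cut off to the left of zero. Since $f=0$ on $(0,9\ell)$, we get
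\begin{equation}\label{V0loc}
\|V_0''\|_{(\ell/2,8\ell)}\lesssim h^{-2}.
\end{equation}

\emph{Step 2.} Using \eqref{V2}, find $W_0$ on $[\ell,12\ell]$, vanishing beyond $11\ell$, such that
\[
\int_{a>x}W_0''(a)\varphi_a(x)\,\dd a=V_0(x),\qquad x\ge\ell .
\]
Equations \eqref{V0} and \eqref{V2} give $\|W_0\|_1\lesssim h^{-2}$, $\|W_0\|_2\lesssim h^{-5/2}$ and $\|W_0''\|_1\lesssim h^{-4}$.

\emph{Step 3.} We show that $W_0''$ is much smaller away from $x_0$. By \eqref{outside}, on $(\ell,12\ell)$,
\[
Tu(x):=(\A Su+S_1u)(x)=\tfrac12\sigma^2\beta_xu''(x)+\int_{a<x}j_a(x)u''(a)\,\dd a .
\]
To the left of the support of $u$, this is zero. At distance $t$ or more to its right, it equals $\int_{|y|\ge t}Su(x+y)\nu(\dd y)$, which has norm $O(t^{-2}\|u\|_1)$. So Lemma \ref{local} applies to $T$.

Let $u$ be $W_0$ times a cutoff that vanishes near $\ell$ and equals one beyond $2\ell$. Then $Su=V_0$ beyond $2\ell$. By \eqref{split} and \eqref{V0loc}, $\|Tu\|_{(5\ell/2,7\ell)}\lesssim h^{-2}$. The lemma yields
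\begin{equation}\label{W0loc}
\|W_0''\|_{(3\ell,6\ell)}\lesssim h^{-2}.
\end{equation}

\emph{Step 4.} Let $W$ be $W_0$ times a smooth cutoff that vanishes below $4\ell$ and equals one beyond $5\ell$. It satisfies the first two assertions. Put $V=SW$. By \eqref{V2} and \eqref{W0loc},
\[
\|(V_0-V)''\|_{(3\ell,\infty)}\lesssim h^{-2}.
\]
On $(0,4\ell)$ we have $\A V=-S_1W$, so Lemma \ref{local} gives $\|V''\|_{(\ell/4,7\ell/2)}\lesssim h^{-2}$. It follows that $\|\A(\chi V)\|_{(0,3\ell)}\lesssim h^{-2}$. On $(0,\ell/2)$ this uses \eqref{far} for $(1-\chi)V$, and on the rest of the interval it uses \eqref{split}. Lemma \ref{regular}(i), applied to $\chi V$, now gives
\[
\|V''\|_{(-\infty,7\ell/2)}\lesssim h^{-2}.
\]

On $(-\infty,\ell)$, the fourth derivative of $f-\Psi\star V$ equals $-\Psi''\star V''$, which involves $V$ only below $3\ell$. On $(\ell/2,\infty)$, it equals $\Psi''\star(V_0-V)''$. The last two displays and \eqref{V0loc} prove the third assertion. \done

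\noindent\textbf{Part II: the risk of $\hat\nu(x_0)$.} We restore the tilde and condition on the first half of the sample. By \eqref{eig} and the definition of $\gamma_a$,
\[
\langle\Psi,(\A-\tilde\A)\varphi_a\rangle=-\langle\gamma_a,\varphi_a\rangle-(\lambda_a-\tilde\lambda_a)\langle\Psi,\varphi_a\rangle .
\]
By \eqref{gprop}, the right side equals
\[
e^{\tilde\lambda_a}\langle g_a,(P_a-\tilde P_a)\varphi_a\rangle+\bigl(1-e^{\tilde\lambda_a-\lambda_a}\bigr)\langle g_a,\varphi_a\rangle-(\lambda_a-\tilde\lambda_a)\langle\Psi,\varphi_a\rangle .
\]
The last two terms add up to $O(\varepsilon^2)$, by \eqref{eigclose} and \eqref{gprop}. Replacing $\varphi_a$ by $\tilde\varphi_a$ in the first term costs $O(\varepsilon^2)$, by the adjoint bound in \eqref{Pclose}. Making the same replacement in $\langle\Psi,(\A-\tilde\A)\varphi_a\rangle$ costs $O(\varepsilon^{1+\kappa})$. This is because \eqref{rep} and \eqref{strong} give $\|(\A-\tilde\A)^*\Psi\|_{(0,a)}\lesssim\varepsilon^\kappa$; an affine part of $N-\tilde N$ is annihilated by $\Psi''$. Thus
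\[
\E\bigl[\langle g_a,\hat\varphi_a-\tilde\varphi_a\rangle\mid\tilde\theta\bigr]=\langle\Psi,(\A-\tilde\A)\tilde\varphi_a\rangle+O(\varepsilon^{1+\kappa}).
\]

Integrate this against $W''$. By translation invariance, $\langle\Psi,\A V\rangle=\A(\Psi\star V)(0)$, and likewise for $\tilde\A$. Theorem \ref{stab} and Lemma \ref{weights} allow us to replace $\Psi\star SW$ by $f$ at a cost $O(\varepsilon h^{-2})$. Since $\A f(0)=\int f\,\dd\nu=\nu(x_0)+O(h^s)$, we obtain
\begin{equation}\label{bias}
\E[\hat\nu(x_0)\mid\tilde\theta]=\nu(x_0)+O\bigl(h^s+\varepsilon h^{-2}+\varepsilon^{1+\kappa}h^{-4}\bigr).
\end{equation}
As $n^{-1/2}=h^{s+5/2}$, the remainder is $O(h^s)$ in root mean square, by \eqref{moments} and \eqref{scond}.

For the variance, $\hat\nu(x_0)$ is a constant plus an average of independent copies of $\int W''(a)Y(a)\,\dd a$, where
\[
Y(a)=\one_{a>R}\int_{-L}^{a-H}\Gamma(a,x)\,\dd x,\qquad\Gamma(a,x)=e^{\tilde\lambda_a}g_a(x)\tilde\varphi_a(x+C).
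\]
By Part I and Lemma \ref{regular}(ii), $\Gamma$ is bounded and Lipschitz on the domain of integration, and $\int|\partial_a^2\Gamma|\,\dd x\lesssim1$. Hence $Y''$ consists of a bounded atom at $a=R$ and a bounded density. Therefore
\[
\Bigl|\int W''Y\Bigr|\lesssim|W(R)|+\|W\|_1 .
\]
By Lemma \ref{spectral}(iii), the conditional variance is $O(\|W\|_2^2/n)=O(h^{2s})$. This proves the upper bound.

\medskip\noindent\textbf{Part III: the lower bound.} Let $s>0$ be arbitrary. We compare two processes, each a standard Brownian motion plus a compound Poisson process. Their jump densities are
\[
\nu_0(y)=c_1e^{-|y|},\qquad\nu_1=\nu_0+\vartheta'',\qquad\vartheta(y)=c_1h^{s+2}\omega\bigl((y-\xi)/h\bigr).
\]
Here $\omega\in C_c^\infty(-1,1)$ with $\omega''(0)=1$, the constant $c_1$ is small, and $\xi\in[x_0,2x_0]$ is chosen below. For large $n$ we have $0\le\nu_1\le2\nu_0$. Both densities have mass $2c_1$.

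Let $z=(l,u,c)$ denote the low, the high and the close, and put $I=(l,u)$. Let $p_t$ be the Brownian kernel killed outside $I$, extended by zero. Conditioning on the jump times, the density of the bar is
\begin{equation}\label{chain}
q_i(z)=-e^{-2c_1}\partial_l\partial_u\sum_{k\ge0}\int_{t_0+\dots+t_k=1}\bigl(p_{t_0}\nu_ip_{t_1}\cdots\nu_ip_{t_k}\bigr)(0,c)\,\dd t .
\end{equation}
The products are compositions of kernels, with $\nu_i(x,y)=\nu_i(y-x)$. Each $p_t$ is, in $(-l,u)$, a multiple of an absolutely continuous distribution function. So the derivatives may be distributed over the factors, and all resulting terms are nonnegative. Since $q_1=q_0$ when $R<x_0/2$, we assume $R\ge x_0/2$.

For $B\subset\{l,u\}$, let $D_B(x,y)$ be the length of the shortest route from $x$ to $y$ that visits the points of $B$. Put
\[
D(z)=D_{\{l,u\}}(0,c)\ge R,\qquad e(x)=1\wedge\dist(x,\partial I),\qquad\Lambda(x)=1+\log(1/e(x)).
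\]

\emph{A lower bound for $q_0$.} We claim that
\begin{equation}\label{qlow}
q_0(z)\gtrsim\bigl(e(0)\vee e(c)\bigr)\exp(-D(z)).
\end{equation}
Put $\tau=x_0/20$ and restrict all durations to $[1/5,2/5]$. By domain monotonicity and Hopf's lemma, two bounds are available.
\begin{itemize}
\item If $|x-y|\le3\tau$ and $\dist(y,\partial I)\ge\tau$, then $p_t(x,y)\gtrsim e(x)$.
\item If $x\in(l,l+2\tau]$ and $y\in[l+\tau,l+2\tau]$, then $-\partial_lp_t(x,y)\gtrsim1$. The same holds at $u$.
\end{itemize}
Use four Brownian pieces joined by three jumps. The first piece ends near $0$, the next two attain the extremes, and the last starts near $c$. Visiting the extremes in the shorter order gives $q_0\gtrsim e(0)e(c)\exp(-D)$. If $0$ is within $\tau$ of an endpoint, the first piece may attain that extreme itself, and two jumps suffice. This removes the factor $e(0)$ and lengthens the route by at most $2\tau$. The same applies to $c$. This proves \eqref{qlow}.

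\emph{An upper bound for $q_1-q_0$.} Let $\partial^B$ be the derivative in the endpoints belonging to $B$. In the method of images, every term that depends on all points of $B$ has an argument of modulus at least $D_B$. Hence, for $t\le1$, $j\in\{0,1\}$ and $x,y\in I$,
\begin{equation}\label{images}
|\partial_y^j\partial^Bp_t(x,y)|\lesssim t^{-(1+j+|B|)/2}\exp\bigl(-D_B(x,y)^2/4t\bigr).
\end{equation}
Multiply the right side by $\exp(0.9D_B)$ and integrate over $t\in(0,1)$. The result is at most a constant times $\exp(-D_B)$ times
\[
1+\log^+(1/D_B)\ \text{ if }j+|B|\le1,\qquad 1+1/D_B\ \text{ if }j=|B|=1,\qquad 1\ \text{ if }|B|=2 .
\]
For $j=0$, this weighted kernel has mass $O(1)$ in $y$. For $j=1$, it has mass $O(\Lambda(x))$. The latter bound includes the atoms at $l$ and $u$ created by the extension by zero. If the time integral is replaced by a supremum over $t\in[1/(k+1),1]$, the same bounds hold with an extra factor $(k+1)^2$.

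Telescope the difference of the two series \eqref{chain}. For each $k$ there are at most $(k+1)^3$ terms. In each of them, one marked jump has kernel $\vartheta''$, and the other jump kernels are bounded by $2\nu_0$. If $f_-$ and $f_+$ are the parts of the product before and after the marked jump, then
\[
\iint f_-(x)\,\vartheta''(y-x)\,f_+(y)\,\dd x\,\dd y=-\iint\vartheta(y-x)\,f_-'(\dd x)\,f_+'(\dd y).
\]
Thus each of the two Brownian factors adjacent to the marked jump receives one spatial derivative. At least one of the $k+1$ durations is $1/(k+1)$ or more. We take the supremum over that duration and integrate the others separately over $(0,1)$.

The routes and jumps in any term form a route from $0$ to $c$ through both $l$ and $u$. The marked jump has length at most $3x_0$. We may therefore extract the factor $\exp(-0.9D(z))$ by weighting the Brownian factors as above and the unmarked jumps by $\exp(0.9|y|)$. A weighted unmarked jump has mass $O(c_1)$, and its integral against $\Lambda$ is also $O(c_1)$. Now integrate out the variables, working outward from the marked jump in both directions. This produces a positive measure $\mu_z$ for the size of the marked jump, not depending on $\xi$ or $h$, such that
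\begin{align*}
|q_1(z)-q_0(z)|&\lesssim h^{s+2}\mu_z\bigl([\xi-h,\xi+h]\bigr),\\
\|\mu_z\|_1&\lesssim\Lambda(0)\Lambda(c)\exp(-0.9D(z))\sum_{k\ge1}(k+1)^6(c'c_1)^{k-1}.
\end{align*}
The constant $c'$ does not depend on $c_1$, so the series converges when $c_1$ is small.

\emph{Conclusion.} We have $\int\mu_z([\xi-h,\xi+h])^2\dd\xi\le2h\|\mu_z\|_1^2$. Combining this with \eqref{qlow},
\[
\int_{x_0}^{2x_0}\!\!\int\frac{(q_1-q_0)^2}{q_0}\,\dd z\,\dd\xi\lesssim h^{2s+5}\int\frac{\Lambda(0)^2\Lambda(c)^2}{\sqrt{e(0)e(c)}}\exp(-0.8R)\,\dd z\lesssim h^{2s+5}=\frac1n .
\]
For some $\xi\in[x_0,2x_0]$, the $\chi^2$ divergence between the two laws of a bar is therefore $O(1/n)$. Multiply both processes by $x_0/\xi\in[1/2,1]$. This leaves the divergence unchanged and moves the perturbation to $x_0$. Since $K\ge4$ and $c_1$ is small, both rescaled triplets belong to $\Theta_{r,s}$. Their jump densities at $x_0$ differ by at least $c_1h^s$, while the divergence between the two samples stays bounded. Le Cam's two-point method completes the proof. \done

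\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alberti, G. S., Barnes, D., Jambhale, A. and Nickl, R. (2024), `On low frequency inference for diffusions without the hot spots conjecture', arXiv:2410.19393.

Belomestny, D. and Rei\ss, M. (2015), `Estimation and calibration of L\'evy models via Fourier methods', in \emph{L\'evy Matters IV}, Springer.

Bollerslev, T., Li, J. and Li, Q. (2024), `Optimal nonparametric range-based volatility estimation', \emph{Journal of Econometrics} 238, 105548.

Christensen, K. and Podolskij, M. (2007), `Realized range-based estimation of integrated variance', \emph{Journal of Econometrics} 141, 323--349. arXiv:2601.20463.

Christensen, K. and Podolskij, M. (2012), `Asymptotic theory of range-based multipower variation', \emph{Journal of Financial Econometrics} 10, 417--456. arXiv:2602.19287.

Feller, W. (1951), `The asymptotic distribution of the range of sums of independent random variables', \emph{Annals of Mathematical Statistics} 22, 427--432.

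Garman, M. B. and Klass, M. J. (1980), `On the estimation of security price volatilities from historical data', \emph{Journal of Business} 53, 67--78.

Gobet, E., Hoffmann, M. and Rei\ss, M. (2004), `Nonparametric estimation of scalar diffusions based on low frequency data', \emph{Annals of Statistics} 32, 2223--2253.

Gugushvili, S. (2009), `Nonparametric estimation of the characteristic triplet of a discretely observed L\'evy process', \emph{Journal of Nonparametric Statistics} 21, 321--343.

Gugushvili, S. (2012), `Nonparametric inference for discretely sampled L\'evy processes', \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48, 282--307.

Hansen, L. P., Scheinkman, J. A. and Touzi, N. (1998), `Spectral methods for identifying scalar diffusions', \emph{Journal of Econometrics} 86, 1--32.

Jacod, J. and Rei\ss, M. (2014), `A remark on the rates of convergence for integrated volatility estimation in the presence of jumps', \emph{Annals of Statistics} 42, 1131--1144.

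Kato, T. (1976), \emph{Perturbation Theory for Linear Operators}, 2nd edn, Springer.

Kiefer, J. (1961), `On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm', \emph{Pacific Journal of Mathematics} 11, 649--660.

Kl\"o\ss ner, S. (2008), `Estimating volatility using intradaily highs and lows', Working paper, Saarland University.

Neumann, M. H. and Rei\ss, M. (2009), `Nonparametric estimation for L\'evy processes from low-frequency observations', \emph{Bernoulli} 15, 223--248.

Nickl, R. and Rei\ss, M. (2012), `A Donsker theorem for L\'evy measures', \emph{Journal of Functional Analysis} 263, 3306--3332.

Parkinson, M. (1980), `The extreme value method for estimating the variance of the rate of return', \emph{Journal of Business} 53, 61--65.

Ravner, L., Boxma, O. and Mandjes, M. (2019), `Estimating the input of a L\'evy-driven queue by Poisson sampling of the workload process', \emph{Bernoulli} 25, 3734--3761.

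Rogers, L. C. G. and Satchell, S. E. (1991), `Estimating variance from high, low and closing prices', \emph{Annals of Applied Probability} 1, 504--512.

Schaefer, H. H. (1974), \emph{Banach Lattices and Positive Operators}, Springer.

Tsybakov, A. B. (2009), \emph{Introduction to Nonparametric Estimation}, Springer.
\endgroup

\end{document}
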